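# The Cubic Law for Lazy Training: Gradient Descent on Deep ReLU Networks at Width $L^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent trains a sufficiently wide ReLU network as if it were a kernel method. How the required width $n$ grows with the depth $L$ has remained open. Existing convergence proofs for separated data ask for width of order $L^{12}$, whereas the statistics of the network at initialization suggest that $n\gg L$ should be enough.

We show that the correct exponent is $3$. At He initialization, width $L^3$, times logarithms and a polynomial in the data parameters, suffices for gradient descent to follow the kernel dynamics and fit the data in a number of steps independent of depth. Conversely, we compute the limiting effect of one gradient step as depth and width grow together. For $n\asymp L^3$ it is given by a two-dimensional ordinary differential equation and is strictly smaller than the kernel prediction. For $L^{1+a}\le n\ll L^3$, with any $a>0$, the effect vanishes, although the tangent kernel at initialization concentrates.

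## 1 Introduction

The neural tangent kernel (NTK) [1] explains why gradient descent succeeds on a wide network. The network stays close to its linearization at initialization, a behaviour called lazy training [2]. Quantitative versions of this argument give global convergence for deep networks [3–6].

These results depend poorly on depth. For $N$ inputs with separation $\delta$, Allen-Zhu, Li and Song [4] need width $L^{12}\,\mathrm{poly}(N,1/\delta)$, up to logarithms. Zou and Gu [6] improve this to $N^8L^{12}/\delta^4$. Later work reduces the dependence on $N$ [7, 8], but to our knowledge $12$ is still the smallest published depth exponent for this problem. Width nearly linear in depth is known to suffice for linear networks [9] and for a modified architecture with fixed gates [10]. Recent guarantees for arbitrary width concern small gradients and smooth activations [11].

At initialization the picture is much sharper. The fluctuations of the diagonal of the NTK [12] and of the hidden norms [13] are governed by $L/n$. It is therefore natural to guess that training is lazy as soon as $n\gg L$.

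In this paper we show that for ReLU networks the relevant parameter is
$$\kappa:=\sqrt{L^3/n}.$$
A gradient step switches a fraction of order $\sqrt{L/n}$ of the gates in each layer. This is negligible in one layer, but the effects of the $L$ layers add up.

### 1.1 Contributions

1. We prove that gradient descent converges at width $L^3$, up to logarithms and a polynomial in $N/\delta$. The number of steps does not depend on $L$. See Theorem 3.1 and Corollary 3.2.
2. We derive the limiting response to a gradient step at the critical scale $n\asymp L^3$. See Theorem 3.3(ii).
3. We show that the response vanishes below this scale, so no smaller exponent is possible for lazy training. See Theorem 3.3(iii) and Section 4.

## 2 Gradient Descent on Deep ReLU Networks

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,\ L$ | width, depth | $N,\ K$ | sample size, number of steps |
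| $z_l,\ h_l$ | pre- and post-activations | $p_l,\ g_l$ | backward vectors |
| $r^\alpha=f^\alpha-y^\alpha$ | residual of example $\alpha$ | $\Theta$ | normalized NTK |

Let $\varphi(s)=\sqrt2\max(s,0)$, with $\varphi'(0)=0$. The network is
$$z_0=W_0x,\qquad h_l=\varphi(z_l),\qquad z_l=W_lh_{l-1}\quad(1\le l\le L),\qquad f=\sqrt n\,\langle w,h_L\rangle .$$
All entries of $W_0,\dots,W_L$ and $w$ start independent $\mathcal N(0,1/n)$. This is He initialization with the factor $\sqrt2$ moved into the activation. As in [4], we train $W_1,\dots,W_L\in\mathbb R^{n\times n}$ and keep $W_0$ and $w$ fixed.

**Assumption 2.1.** The data satisfy $|x^\alpha|=1$, $|y^\alpha|\le1$, and $|x^\alpha-x^\beta|\ge\delta$ for $\alpha\ne\beta$, where $0<\delta\le1$.

Backpropagation computes $p_L=w$, $g_l=\operatorname{diag}\varphi'(z_l)\,p_l$ and $p_{l-1}=W_l^\top g_l$. Gradient descent on $\frac12|r|^2$ with step size $\eta/(nL)$ is
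$$W_l(t+1)=W_l(t)-\frac{\eta}{L\sqrt n}\sum_{\beta=1}^N r^\beta(t)\,g_l^\beta(t)\,h_{l-1}^\beta(t)^\top. \tag{2.1}$$
The linearized network satisfies $r(t+1)=(I-\eta\Theta)r(t)$, where
$$\Theta^{\alpha\beta}=\frac1L\sum_{l=1}^L\langle g_l^\alpha(0),g_l^\beta(0)\rangle\,\langle h_{l-1}^\alpha(0),h_{l-1}^\beta(0)\rangle .$$

### 2.1 A Simple Case: One Step on One Example

The following heuristic is made rigorous in Appendix C. To move the output by order one, a step must shift $z_l$ by order $n^{-1/2}$ along $g_l$. Each layer passes this shift on, and also produces from it a fresh Gaussian perturbation of comparable norm. These perturbations add in squares, so the activations rotate by an angle $\theta\asymp\sqrt{L/n}$.

The rotation switches a fraction $\theta/\pi$ of the gates. Each layer then transmits only a fraction $1-\theta/\pi$ of the useful shift. The total loss is of order $L\theta\asymp\kappa$.

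## 3 The Cubic Law: Convergence and Critical Exponent

### 3.1 Convergence Above the Cubic Scale

**Theorem 3.1 (Kernel Dynamics).** *There are absolute constants $C_0,C$ with the following property. Let Assumption 2.1 hold, let $0<\eta\le1/N$, $K\ge1$ and $n\ge3$, and put*
$$Q=\frac{2K\log n}{\delta\eta},\qquad\lambda=\frac{\delta}{C\sqrt{\log 2N}} .$$
*If $n\ge L^3Q^{C_0}$, then with probability at least $1-1/n$, for all $t<K$,*
$$|r(t+1)-(I-\eta\Theta)r(t)|\le\kappa^{1/6}|r(t)|,\qquad |r(t+1)|\le(1-\eta\lambda/2)\,|r(t)| .$$

Taking $\eta=1/N$ and $K=\lceil(2N/\lambda)\log(1/\varepsilon)\rceil$ gives the following.

**Corollary 3.2 (Convergence).** *Let $0<\varepsilon\le1/2$ and $n\ge CL^3\big(N\delta^{-1}\log(2L/\varepsilon)\big)^C$, for a large absolute constant $C$. With probability at least $1-1/n$, gradient descent reaches $|r|\le\varepsilon|r(0)|$ within $CN\delta^{-1}\sqrt{\log2N}\,\log(1/\varepsilon)$ steps.*

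The proof is in Appendices A and B. Earlier proofs control every weight perturbation in a ball. We control only those that gradient descent produces, in three stages.

First, the algorithm sees each initial matrix through few matrix–vector products. Gaussian conditioning splits each product into a Gaussian part and a correction. This method is due to Bolthausen [14]; see also [15–17].

Second, an energy inequality shows that $L$ layers amplify the corrections by $\sqrt L$ rather than $L$. Square-root bounds of this kind are known for the Jacobian at initialization [4] and for products of free circular elements [18]. We need one for gates chosen by the training process.

Third, the corrections might concentrate on neurons near a kink and switch too many gates. We exclude this by proving that different iterates have well separated gate patterns.

### 3.2 The Response At and Below the Cubic Scale

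For $k\ge0$, let $\Psi(k)=S(1)$, where
$$S'=1-\frac{\sqrt Y}{\pi}\,S,\qquad Y'=2k^2S^2-\frac{2}{3\pi}Y^{3/2},\qquad S(0)=Y(0)=0. \tag{3.1}$$
The solution is unique, $\Psi(0)=1$, and $0<\Psi(k)<1$ for $k>0$ (Appendix C).

**Theorem 3.3 (Critical Exponent).** *Let $N=1$, and let $L\to\infty$ with $n\ge L^{1+a}$ for a fixed $a>0$. Let $\rho$ be a tight sequence of scalars determined by the initial forward and backward passes. Let $f'$ be the output at the weights*
$$W_l'=W_l(0)+\frac{\rho}{L\sqrt n}\,g_l(0)h_{l-1}(0)^\top .$$
*Then $\Theta\to1$ in probability. Up to an error that tends to zero in probability, $f'-f(0)$ equals*

1. *(i) the kernel response $\rho$, if $\kappa\to0$;*
2. *(ii) the critical response $\rho\,\Psi(\kappa_\infty|\rho|)$, if $\kappa\to\kappa_\infty\in(0,\infty)$;*
3. *(iii) zero, if $\kappa\to\infty$.*

The first step of (2.1) is the case $\rho=-\eta r(0)$. Since $f(0)$ converges in law to $\mathcal N(0,1)$, case (iii) gives $r(1)/r(0)\to1$ in probability for every fixed $\eta$. Hence $L^3$ cannot be replaced in Theorem 3.1 by any smaller power of $L$.

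The proof treats the geometry of two signals as a chain indexed by depth, expands its increments, and sums them at the critical scaling. Li, Nica and Roy [13] use this technique for two inputs at initialization. Here the two signals are one input before and after an update.

## 4 Consequences, Limitations, and Open Questions

**Concentration does not imply laziness.** At width $n=L^2$, the empirical kernel of one example converges to its infinite-width value. Yet the step that would fit the label in the linearized model has a vanishing effect on the network.

**Smaller steps do not repair the linearization.** For one example and any stable step size, the linearized model converges to the weights in Theorem 3.3 with $\rho=-r(0)/\Theta$. In cases (ii) and (iii), the network and its linearization differ by order one there. No argument that keeps them close along the linearized trajectory can therefore beat the exponent $3$.

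**What is not proved.** Theorem 3.3 is a lower bound for lazy training. It does not exclude convergence at smaller widths by a slower or nonlinear mechanism. Our upper bound improves the dependence on depth only, and we have not optimized the polynomial in $N/\delta$. Unlike the widths in [4, 6], ours also contains a power of $\log(1/\varepsilon)$.

**Other activations.** The loss in Section 2.1 is linear in the angle because ReLU has a kink. It would be interesting to determine the exponent for smooth activations, and to describe several steps at $n\asymp L^3$.

## References

1. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
2. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
3. S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML 2019.
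4. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.
5. D. Zou, Y. Cao, D. Zhou, Q. Gu. Gradient descent optimizes over-parameterized deep ReLU networks. Machine Learning, 2020.
6. D. Zou, Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS 2019.
7. Z. Chen, Y. Cao, D. Zou, Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR 2021.
8. Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML 2021.
9. S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML 2019.
10. A. Noy, Y. Xu, Y. Aflalo, L. Zelnik-Manor, R. Jin. A convergence theory towards practical over-parameterized deep neural networks. arXiv, 2021.
11. S. Mu, D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479.
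12. B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR 2020.
13. M. Li, M. Nica, D. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS 2022.
14. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
15. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
16. G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.
17. Y. M. Lu. Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Trans. Inf. Theory, 2021.
18. T. Kemp, R. Speicher. Strong Haagerup inequalities for free R-diagonal elements. J. Funct. Anal., 2007.
19. Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.
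20. S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR 2021.
21. C. Jakub, M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. JMLR, 2024.
22. Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML 2021.

## A Background on Gaussian Conditioning and Initialization

In Appendices A and B we set
$$\nu=n^{-1/2}=\kappa L^{-3/2},\qquad\chi=\kappa^{1/4},\qquad\tau=\kappa^{1/2}/L,\qquad q=2N(K+1).$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for absolute constants. Both $X\lesssim Y$ and $X=O(Y)$ mean that the norm of $X$ is at most $Q^CY$, with $C$ independent of $C_0$. We have $\kappa\le Q^{-C_0/2}$ and choose $C_0$ last. Thus any fixed positive power of $\kappa$ absorbs the hidden factors.

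Call a product $W_l(0)u$ a *right query* and a product $W_l(0)^\top g$ a *left query*. By (2.1), the algorithm accesses $W_l(0)$ only through queries. At each time we run the $N$ forward passes and then the $N$ backward passes. After the forward passes at time $K$, we append $NK$ auxiliary backward passes, defined in Section B.5. There are at most $q$ queries of each kind.

Let $E_l,F_l\in\mathbb R^{n\times q}$ contain the Gram–Schmidt bases of the right and left query vectors, padded with zero columns.

**Lemma A.1 (Conditioning).** *On an extended probability space there are $n\times q$ matrices $\Gamma_1,\dots,\Gamma_L,\Xi_0,\dots,\Xi_L$ with independent $\mathcal N(0,1/n)$ entries, the first column of $\Xi_L$ being $w$, such that the following holds with probability at least $1-n^{-2}$. For all $l$, all $u\in\operatorname{range}E_l$ and all $g\in\operatorname{range}F_l$,*
$$W_l(0)u=\Gamma_lE_l^\top u+F_l\Xi_{l-1}^\top u+O(\nu|u|),$$
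$$W_l(0)^\top g=\Xi_{l-1}F_l^\top g+E_l\Gamma_l^\top g+O(\nu|g|).$$
*If $u$ is a right query vector, then $W_l(0)u-\Gamma_lE_l^\top u$ lies in the span of the earlier left query vectors.*

*Proof.* Write $W=W_l(0)$. Let $P_E,P_F$ project onto the spans queried so far. Given all previous answers, $P_F^\perp WP_E^\perp$ has the law of the same projection of a fresh Gaussian matrix. This follows by induction, because orthogonal components of a Gaussian matrix are independent.

When a new right basis vector $e_j$ appears, put $\gamma_j=P_F^\perp We_j+P_F\tilde\gamma_j$, with $\tilde\gamma_j$ an independent $\mathcal N(0,I/n)$ vector. Given the past, $\gamma_j\sim\mathcal N(0,I/n)$. Define $\xi_k$ symmetrically for a new left basis vector $f_k$. These are the columns of $\Gamma_l$ and $\Xi_{l-1}$. Unused columns are sampled independently.

If $f_k$ precedes $e_j$, then $\langle W^\top f_k,e_j\rangle=\langle\xi_k,e_j\rangle$. Hence
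$$We_j=\gamma_j+\sum_{f_k\text{ before }e_j}f_k\big(\langle\xi_k,e_j\rangle-\langle f_k,\gamma_j\rangle\big).$$
This proves the last claim. The coefficient of $f_k$ in $We_j-\gamma_j-F_l\Xi_{l-1}^\top e_j$ is $-\langle f_k,\gamma_j\rangle$ if $f_k$ comes first, and $-\langle\xi_k,e_j\rangle$ otherwise. Each is conditionally $\mathcal N(0,1/n)$, so a union bound makes all of them $O(\nu)$. The transposed statement is symmetric. ∎

For $c\in\mathbb R^q$, let $D_l[c]=\operatorname{diag}\varphi'(\Gamma_lc)$. Let $G_l=(\Gamma_l,\Xi_l)$.

**Lemma A.2 (Uniform Row Estimates).** *With probability at least $1-n^{-2}$, for all $1\le l\le L$:*

*(a) Every row of $G_l$ has norm $O(\nu)$.*

*(b) The matrix $G_l^\top AG_l$ is within $O(\nu)$ of its expectation, uniformly over products $A$ of at most three matrices $D_l[c]$. The expectation is taken with the vectors $c$ fixed.*

*(c) Uniformly over sets of the forms*
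$$\{|\langle\gamma,c\rangle|\le s\},\qquad\{\varphi'(\langle\gamma,c\rangle)\ne\varphi'(\langle\gamma,c'\rangle)\},\qquad\Big\{\Big|\sum_{m\le q}\varphi'(\langle\gamma,c_m\rangle)\langle\xi,d_m\rangle\Big|>1\Big\},$$
*the fraction of rows $(\gamma,\xi)$ of $\sqrt n\,G_l$ in the set is within $O(\nu)$ of its Gaussian measure.*

*Proof.* Part (a) is a Gaussian tail bound. Each class in (c) cuts out at most $n^{Cq^2}$ subsets of $2n$ points. For the third class, first fix the $q$ halfspace patterns. The remaining conditions are then linear in $(d_m)\in\mathbb R^{q^2}$. Symmetrization and Hoeffding's inequality bound the uniform deviation by $Cq\nu\sqrt{\log n}$, except with probability $n^{-5}$.

In (b), each entry is a constant times the average of a product of two row coordinates and the indicator of an intersection of at most three halfspaces. Truncating the coordinates at $\log n$ changes expectations negligibly, and the same argument applies. A union bound over entries and layers completes the proof. ∎

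Let $\vartheta_l^{\alpha\beta}\in[0,\pi/2]$ be the angle between $h_{l-1}^\alpha(0)$ and $h_{l-1}^\beta(0)$. Define
$$A_l^{\alpha\beta}=1-\frac{\vartheta_l^{\alpha\beta}}\pi,\qquad B_l^{\alpha\beta}=\prod_{k=l}^LA_k^{\alpha\beta},\qquad\bar\Theta^{\alpha\beta}=\frac1L\sum_{l=1}^LB_l^{\alpha\beta}\cos\vartheta_l^{\alpha\beta}.$$
The angle decay below is well known [20, 21], as is the use of Hadamard powers [22]. We include a proof in the form we need.

**Lemma A.3 (Initialization).** *With probability at least $1-n^{-2}$:*

*(a) $|h_l^\alpha(0)|=1+O(\kappa)$ and $|r(0)|\lesssim1$.*

*(b) For $\alpha\ne\beta$, we have $\delta/(Cl)\le\vartheta_l^{\alpha\beta}\le C/l$. Also $\cos\vartheta_l^{\alpha\beta}\ge1/4$ for $l\ge2$.*

*(c) $B_l\succeq2\lambda I$ for $l\le L/2+1$, and $\lambda I\preceq\bar\Theta\preceq NI$.*

*Proof.* Apply a fresh layer to two unit vectors at angle $\vartheta$, obtaining $h,h'$. By [19], $\mathbb E\langle h,h'\rangle=\cos T(\vartheta)$, where
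$$\cos T(\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi .$$
Bernstein's inequality gives, except with probability $n^{-6}$,
$$|h|^2=1+O(\nu),\qquad|h|^2-|h'|^2=O(\nu\vartheta),\qquad|h-h'|^2=2-2\cos T(\vartheta)+O(\nu\vartheta^2).$$
The first estimate and the conditional Gaussianity of the outputs prove (a).

The identity $2|h||h'|(1-\cos\angle(h,h'))=|h-h'|^2-(|h|-|h'|)^2$ now gives $\vartheta_{l+1}=T(\vartheta_l)(1+O(\nu))$. The map $T$ is increasing, $T(\vartheta)<\vartheta$, and $\vartheta-T(\vartheta)\sim\vartheta^2/(3\pi)$ at zero. Thus $1/T(\vartheta)-1/\vartheta\in[1/C,C]$ on $(0,\pi]$. The input angles are at least $\delta$ and $L\nu\le\kappa$, so summing proves the angle bounds. The cosine bound follows from $\cos T(\pi/2)=1/\pi$.

For (c), let $R=(\cos\vartheta_k^{\alpha\beta})$, so that $A_k=\frac12+\frac1\pi\arcsin R$ entrywise. By diagonal dominance, $R^{\circ j}\succeq I/2$ for $j\ge j_0:=CL^2\delta^{-2}\log2N$. The Taylor coefficients of $\arcsin$ are nonnegative, and their sum beyond $j_0$ is at least $1/(C\sqrt{j_0})$. Hence $A_k=aI+(1-a)A_k'$, where $A_k'$ is a correlation matrix and $a=\delta/(CL\sqrt{\log2N})$.

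The Schur product theorem gives $B_l\succeq(1-(1-a)^{L-l+1})I$, and then the lower bound on $\bar\Theta$. The upper bound follows from $\operatorname{tr}\bar\Theta=N$. ∎

## B Proof of Theorem 3.1 (Kernel Dynamics)

We work on the events of Appendix A. The rest of the argument is deterministic.

### B.1 Gates and an Energy Inequality

A *gate* is a diagonal matrix with entries in $[0,\sqrt2]$. Put $|D-D'|_1=n^{-1}\sum_i|D_{ii}-D'_{ii}|$. Lemma A.2(a) gives $\|G_l^\top(D-D')G_l\|\lesssim|D-D'|_1$.

Let $D_l^\alpha=\operatorname{diag}\varphi'(z_l^\alpha(0))$. Call a gate at layer $l$ *$\alpha$-close* if $|D-D_l^\alpha|_1\le\tau$. If $D$ is $\alpha$-close and $D'$ is $\beta$-close, Lemma A.2(b) gives
$$\Xi_l^\top DD'\Xi_l=A_l^{\alpha\beta}I+O(\tau),\qquad\Gamma_l^\top DD'\Gamma_l=I+O(\tau)\ \text{ if }\alpha=\beta. \tag{B.1}$$
Similarly, $\Gamma_l^\top A\,\Xi_l=O(\tau)$ for a product $A$ of at most three close gates.

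We measure how many gates a vector can switch by
$$\Phi(v)=\inf_{s>0}\Big(s+\tfrac1n\#\{i:\sqrt n|v_i|>s\}\Big).$$
This function is subadditive and does not increase when $v$ is scaled down. It satisfies $\Phi(v)\le\sqrt n\|v\|_\infty$ and $\Phi(v)\le2|v|^{2/3}$. The slab estimate in Lemma A.2(c) gives
$$\big|\operatorname{diag}\varphi'(\Gamma_lc+v)-D_l[c]\big|_1\lesssim\nu+\Phi(v)\qquad\text{when }|c|\ge\tfrac12. \tag{B.2}$$

Decompose the pre-activations as
$$z_l^\alpha(s)=\Gamma_lc_l^\alpha(s)+v_l^\alpha(s),\qquad c_l^\alpha(s)=E_l^\top h_{l-1}^\alpha(s).$$
By Lemma A.1 and (2.1),
$$v_l^\alpha(s)\in\operatorname{span}\{g_l^\beta(s'):s'<s,\ \beta\le N\}. \tag{B.3}$$
In particular $v_l^\alpha(0)=0$. Define the convex *tube*
$$\mathcal T_l^\alpha=\{(c,v):|c-c_l^\alpha(0)|\le\kappa^{9/10}L^{-1},\ |v|\le\kappa^{9/10}L^{-3/2}\}.$$

The *secant gate* between $z$ and $z'$ is $D=\int_0^1\operatorname{diag}\varphi'(z+s(z'-z))\,ds$. It satisfies $\varphi(z')-\varphi(z)=D(z'-z)$. Suppose that $z,z'$ are represented by $(c,v),(c',v')\in\mathcal T_l^\alpha$. Then (B.2) and Lemma A.2 give $|D-D_l^\alpha|_1\lesssim\kappa^{3/5}/L$, and
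$$D\text{ is }\alpha\text{-close},\qquad\|\Gamma_l^\top D\,\Xi_l\|\lesssim\nu+\Phi(v)+\Phi(v'). \tag{B.4}$$
This includes ordinary gates, for which $z=z'$.

**Lemma B.1 (Energy Inequality).** *Consider $M\le L$ layers. At each, let $(X_k,Y_k)$ be $(\Gamma,\Xi)$ or $(\Xi,\Gamma)$, and let $Z_k=D_kY_k$ with $D_k$ close. Suppose*
$$|v_1|\le\iota_1,\qquad|v_{k+1}|\le|Z_k^\top v_k|+\iota_{k+1},\qquad \iota_k\ge0,\qquad\sum_k\iota_k\le S.$$
*Put $b_k=\operatorname{dist}(v_k,\operatorname{range}Z_k)$. Then $|v_k|\le CS$ and $\sum_kb_k^2\le CS^2$. Moreover, for every close gate $D$,*
$$|X_k^\top DD_kv_k|\lesssim b_k+\tau|v_k|, \tag{B.5}$$
*and $v_k$ is the sum of a vector with entries $O(\nu|v_k|)$ and a vector of norm $b_k$.*

*Proof.* By (B.1), $\|Z_k^\top Z_k-I\|\le\min(1/2,1/L)$. Iterating gives $|v_k|\le CS$. Also $|Z_k^\top v_k|^2\le(1+1/L)(|v_k|^2-b_k^2)$, so
$$|v_{k+1}|^2\le|v_k|^2-b_k^2+CS^2/L+CS\iota_{k+1}.$$
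Sum over $k<M$ and use $b_M\le|v_M|$.

Finally, write $v_k=Z_kd+v^\perp$, where $|d|\le2|v_k|$ and $|v^\perp|=b_k$. The remaining claims follow from $X_k^\top DD_k^2Y_k=O(\tau)$ and Lemma A.2(a). ∎

The bounds on $|v_k|$ and $\sum_k b_k^2$ do not use closeness of the last gate $D_M$.

We prove the following statement $\mathbf H(t)$ by induction on $t\le K$. For all $\alpha$, all $l$ and all $s\le t$:

- **(H1)** $(c_l^\alpha(s),v_l^\alpha(s))\in\mathcal T_l^\alpha$.
- **(H2)** $\sum_l\Phi(v_l^\alpha(s))\le(s/K)\,\chi/\sqrt L$.
- **(H3)** If $s<t$, then $|g_l^\alpha(s)|\le2$ and $|r(s+1)-(I-\eta\bar\Theta)r(s)|\le\kappa^{1/5}|r(s)|$.

The statement $\mathbf H(0)$ is immediate. Assume $\mathbf H(t)$ with $t<K$. For $s<t$, Lemma A.3 and (2.1) give
$$|r(s+1)|\le(1-\eta\lambda/2)|r(s)|,\qquad\|W_l(s+1)-W_l(s)\|\lesssim\nu|r(s)|/L. \tag{B.6}$$
The hypothesis contains no hidden factors, so the hidden factors below do not grow with $t$.

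### B.2 Backward Passes

Consider a queried sequence $p_L=w$, $g_l=D_lp_l$, $p_{l-1}=W_l(s)^\top g_l$. Call it an *$\alpha$-pass* if its gates are $\alpha$-close and
$$\|W_l(s)-W_l(0)\|\lesssim\nu/L,\qquad\sum_l\|\Gamma_l^\top D_l\Xi_l\|\lesssim\chi/\sqrt L .$$
Write $p_l=\Xi_ld_l+\tilde p_l$, where $d_l=F_{l+1}^\top g_{l+1}$ for $l<L$, and $d_L$ is the first coordinate vector. Let $\tilde b_l=\operatorname{dist}(\tilde p_l,\operatorname{range}D_l\Gamma_l)$.

**Lemma B.2 (Backward Passes).** *An $\alpha$-pass satisfies $|\tilde p_l|\lesssim\chi/\sqrt L$ and $\sum_l\tilde b_l^2\lesssim\chi^2/L$. If $g$ is an $\alpha$-pass and $g'$ is a $\beta$-pass, then*
$$\langle g_l,g_l'\rangle=B_l^{\alpha\beta}+O(\chi).$$

*Proof.* Let $U=\max(1,\max_l|g_l|)$. We have $\tilde p_L=0$, and Lemma A.1 gives
$$|\tilde p_{l-1}|\le|(D_l\Gamma_l)^\top\tilde p_l|+O\big(U(\nu+\|\Gamma_l^\top D_l\Xi_l\|)\big).$$
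Lemma B.1 applies in decreasing layer order, with $S\lesssim U\chi/\sqrt L$. In particular, $\sum_l\tilde b_l\lesssim U\chi$.

Take $U$ to be the maximum over both passes. Expanding the inner product with (B.1) and (B.5) gives
$$\langle g_l,g_l'\rangle=A_l^{\alpha\beta}\langle d_l,d_l'\rangle+O\big(\tau U^2+U(\tilde b_l+\tilde b_l')+U^2\chi^2/L\big).$$
Here $\langle d_l,d_l'\rangle$ equals $\langle g_{l+1},g_{l+1}'\rangle$ for $l<L$, and equals $1$ for $l=L$. The errors sum to $O(\chi U^2)$. Taking $g'=g$ gives $U^2\le1+O(\chi U^2)$, so $U\le2$. All claims follow. ∎

By (B.4), (B.6) and (H2), the gradient passes of example $\alpha$ at times $s\le t$ are $\alpha$-passes. Hence
$$|g_l^\alpha(s)|=1+O(\chi),\qquad|g_l^\alpha(s)-g_l^\alpha(0)|\lesssim\sqrt\chi\qquad(s\le t). \tag{B.7}$$
The weight bound in (B.6) therefore holds for $s=t$ too. If $r(t)=0$, the weights no longer change and $\mathbf H(t+1)$ follows. We assume from now on that $r(t)\ne0$.

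### B.3 Forward Differences

Fix $\alpha$ and times $s<s'\le t+1$, and put $\sigma=\nu|r(s)|$. Let $u_l,\Delta c_l,\Delta v_l$ be the increments of $h_l^\alpha,c_l^\alpha,v_l^\alpha$ from $s$ to $s'$. Thus $u_0=0$ and $|\Delta c_l|=|u_{l-1}|$.

Let $D_l'$ be the secant gate from $z_l(s)$ to $z_l(s)+\Gamma_l\Delta c_l$. Let $D_l''$ be the secant gate from that point to $z_l(s')$. By Lemma A.1 and (B.6),
$$u_l=D_l'\Gamma_l\Delta c_l+D_l''\Delta v_l,\qquad\Delta v_l=F_l\Xi_{l-1}^\top u_{l-1}+j_l+O(\nu|u_{l-1}|), \tag{B.8}$$
where $j_l=(W_l(s')-W_l(s))h_{l-1}(s)=O(\sigma/L)$. Put $b_l=\operatorname{dist}(\Delta v_l,\operatorname{range}D_l''\Xi_l)$.

**Lemma B.3 (Upper Bounds).** *(H1) holds at time $t+1$. For all $s<s'\le t+1$ and $l\le L$,*
$$|\Delta v_l|\lesssim\sigma l/L,\qquad|\Delta c_l|\lesssim\sigma l^{3/2}/L,\qquad\sum_{k\le l}b_k^2\lesssim(\sigma l/L)^2 .$$

*Proof.* Suppose the tube condition holds at time $s'$ in the layers $k<l$. Then $D_k'$ and $D_k''$ are $\alpha$-close in these layers. Both endpoints defining $D_k'$ have the correction $v_k(s)$, so (B.4) and (H2) give
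$$\sum_{k<l}\big(\nu+\|\Xi_k^\top D_k'\Gamma_k\|\big)\lesssim\chi/\sqrt L. \tag{B.9}$$
Let $U=\max_{k<l}|u_k|$. By (B.8), Lemma B.1 applies to $\Delta v_1,\dots,\Delta v_l$ with
$$S\lesssim\sigma l/L+U\chi/\sqrt L .$$
By (B.1),
$$|u_k|^2-|u_{k-1}|^2=|D_k''\Delta v_k|^2+O\big(\tau U^2+U|\Gamma_k^\top D_k'D_k''\Delta v_k|\big). \tag{B.10}$$
Summing and using (B.5) gives $U^2\lesssim lS^2+\kappa^{1/2}U^2+U\sqrt l\,S$. Hence $U\lesssim\sqrt l\,S$. It follows that $S\lesssim\sigma l/L+\chi S$, and so $S\lesssim\sigma l/L$. This proves the three bounds at layer $l$.

For $(s,s')=(0,t+1)$, they give $|\Delta c_l|\lesssim\kappa/L$ and $|\Delta v_l|\lesssim\kappa L^{-3/2}$. These imply the tube condition at layer $l$. Induction on $l$ proves (H1), after which the argument applies to every pair of times. ∎

**Lemma B.4 (Separation).** *For $4\le l\le L$, the angle between any two of the vectors $c_l^\alpha(s)$, with distinct indices $(\alpha,s)$ and $s\le t$, has sine at least*
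$$\psi_l:=Q^{-C}\,\nu|r(t)|\,l^{3/2}/L .$$

*Proof.* For different examples, Lemma A.3 and (H1) show that the sine is at least $\delta/(CL)$, which exceeds $\psi_l$. So fix $\alpha$ and $s<s'\le t$. Put $S=\sigma l/L$ and $U=\sqrt l\,S$.

*Step 1: the leading part of the correction.* Let $\rho=\eta\sum_{i=s}^{s'-1}r(i)$. By (H3),
$$r(s)-r(s')=\bar\Theta\rho+O(\kappa^{1/5}|r(s)|).$$
The left side has norm at least $\eta\lambda|r(s)|/2$, so $|\rho|\gtrsim|r(s)|$. By (2.1), (H1) and (B.7),
$$j_k=-\frac\nu L\sum_\beta\rho^\beta\cos\vartheta_k^{\alpha\beta}\,g_k^\beta(0)+O(\sqrt\chi\,\sigma/L).$$
Define
$$a_k^\beta=-\frac{\nu\rho^\beta}L\sum_{i=1}^k\cos\vartheta_i^{\alpha\beta}\prod_{m=i}^{k-1}A_m^{\alpha\beta},\qquad\hat v_k=\Delta v_k-\sum_\beta a_k^\beta g_k^\beta(0).$$
The summands defining $a_k^\beta$ are nonnegative. By Lemma A.3(b), those with $i\ge\max(2,k/2)$ are at least $1/C$. Thus $|a_k|\lesssim\sigma k/L$ for all $k$, and $|a_k|\gtrsim\sigma k/L$ for $k\ge2$.

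*Step 2: the remainder.* Applying (B.1) and (B.5) to the initial backward pass of example $\beta$ gives
$$\Xi_k^\top D_k''g_k^\beta(0)=A_k^{\alpha\beta}d_k^\beta+O(\tau+\tilde b_k^\beta), \tag{B.11}$$
where $F_{k+1}d_k^\beta=g_{k+1}^\beta(0)$ and $\sum_k\tilde b_k^\beta\lesssim\chi$. Substitute this into (B.8), and use (B.9) and Lemma B.3. The vectors $\hat v_1,\dots,\hat v_l$ satisfy the hypotheses of Lemma B.1, with $Z_k=D_k''\Xi_k$ and
$$\sum_{k\le l}\iota_k\lesssim\sqrt\chi\,S+U\chi/\sqrt L+S(L\tau+\chi)\lesssim\sqrt\chi\,S .$$
In particular, $|\hat v_k|\lesssim\sqrt\chi\,S$.

For any $\alpha$-close gates $D_k$, Lemma B.2 also gives $|\Gamma_k^\top D_kD_k''g_k^\beta(0)|\lesssim\tau+\chi/\sqrt L$. Combining this with (B.5) for $\hat v_k$ yields
$$\sum_{k<l}|\Gamma_k^\top D_kD_k''\Delta v_k|\lesssim\sqrt\chi\,U. \tag{B.12}$$

*Step 3: the length of the increment.* Let $\max(2,l/4)\le k\le l/2$. The Gram matrix of $(d_k^\beta)_\beta$ is $B_{k+1}+O(\chi)\succeq\lambda I$, and $A_k^{\alpha\beta}\ge1/2$. Since $\|\Xi_k\|\le2$, (B.11) gives
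$$2|D_k''\Delta v_k|\ge\Big|\sum_\beta A_k^{\alpha\beta}a_k^\beta d_k^\beta\Big|-O(\sqrt\chi\,S)\gtrsim S.$$
There are at least $l/C$ such indices $k$. Summing (B.10) and using (B.12) proves $|\Delta c_l|=|u_{l-1}|\gtrsim U$.

*Step 4: its direction.* We have $h_k(0)=D_k^\alpha\Gamma_kc_k(0)$. Hence (B.8) and (B.1) give
$$\langle h_k(0),u_k\rangle-\langle h_{k-1}(0),u_{k-1}\rangle=O\big(\tau U+|\Gamma_k^\top D_k^\alpha D_k''\Delta v_k|\big).$$
Summing and using (B.12) and (H1), we obtain $|\langle c_l(s),\Delta c_l\rangle|\lesssim\sqrt\chi\,U$. The component of $c_l(s')$ orthogonal to $c_l(s)$ therefore has norm $\gtrsim U$. Since $|c_l(s')|\le2$ and $|r(s)|\ge|r(t)|$, the lemma follows. ∎

### B.4 The Corrections Switch Few Gates

**Lemma B.5 (Delocalization).** *For every $\alpha$,*
$$\sum_l\Phi\big(v_l^\alpha(t+1)-v_l^\alpha(t)\big)\lesssim\kappa^{1/3}/\sqrt L .$$

*Proof.* Use the notation of Section B.3 with $(s,s')=(t,t+1)$. The layers $l\le3$ contribute $O((\nu/L)^{2/3})$, which is within the bound. Fix $l\ge4$.

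Index the $J=N(t+1)$ gradient passes so far by $m$. At layer $l$, denote their data by $c_m,v_m,g_m,d_m,\tilde p_m,\tilde b_m$. By (B.3), we can write $\Delta v_l=\sum_ma_mg_m$. Let $a_*=|a_{m_*}|$ be the largest absolute coefficient. We may assume $a_*>0$. Put
$$\mu_l=\nu+\sum_m\big(\Phi(v_m)+\tilde b_m^2\big),\qquad\text{so that}\qquad\sum_l\mu_l\lesssim\chi/\sqrt L .$$

*Step 1: a large coefficient produces many large coordinates.* We use a reflection argument related to the gradient regions of [4, 6]. For standard Gaussian $\gamma,\xi\in\mathbb R^q$, let
$$V(\gamma)=\sum_ma_m\varphi'(\langle\gamma,c_m\rangle)d_m .$$
Write $\hat c_m=c_m/|c_m|$ and $\gamma=\gamma_*\hat c_{m_*}+\gamma_\perp$. Consider the event
$$|\gamma_*|\le\frac{\psi_l}{2J},\qquad|\langle\gamma_\perp,\hat c_m\rangle|>\frac{\psi_l}{2J}\quad\text{for all }m\ne m_* .$$
By Lemma B.4, each of these inner products has standard deviation at least $\psi_l$. The event therefore has probability at least $\psi_l/(CJ)$.

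On this event, reversing the sign of $\gamma_*$ changes only the term $m_*$ of $V$. As $|d_{m_*}|\ge1/2$, one of the two values of $V$ has norm at least $a_*/3$. Hence
$$\mathbb P\big(|\langle\xi,V(\gamma)\rangle|>a_*/10\big)\ge\psi_l/(CJ).$$
By Lemma A.2(c), at least a fraction $\psi_l/(CJ)-O(\nu)$ of the coordinates of $\sum_ma_mD_l[c_m]\Xi_ld_m$ exceed $\nu a_*/10$ in absolute value.

By Lemmas B.1 and B.2, each $\tilde p_m$ is a vector with entries $O(\nu\chi)$ plus a vector of norm $\tilde b_m$. Together with (B.2), this gives
$$\big|(g_m-D_l[c_m]\Xi_ld_m)_i\big|\le\nu/(20J)\quad\text{for all }m,$$
outside a fraction $O(\mu_l)$ of the coordinates. Call $l$ *regular* if $\psi_l\ge Q^C\mu_l$, for a suitably large $C$. At a regular layer, a fraction $\gtrsim\psi_l$ of the coordinates of $\Delta v_l$ exceed $\nu a_*/20$ in absolute value.

*Step 2: regular layers.* By Lemma B.1, $\Delta v_l$ is a vector with entries $O(\nu|\Delta v_l|)$ plus a vector of norm $b_l$. Step 1 shows that either $a_*\lesssim|\Delta v_l|$ or $b_l^2\gtrsim\psi_la_*^2$.

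Each $g_m$ has entries $O(\nu)$ outside a fraction $\tilde b_m^2$ of the coordinates. Therefore
$$\Phi(\Delta v_l)\lesssim a_*+\sum_m\tilde b_m^2\lesssim|\Delta v_l|+\frac{b_l}{\sqrt{\psi_l}}+\sum_m\tilde b_m^2 .$$

*Step 3: the other layers.* Here $\psi_l\lesssim\mu_l$. The same decomposition of $\Delta v_l$ gives
$$\Phi(\Delta v_l)\lesssim|\Delta v_l|+b_l^{2/3}\lesssim|\Delta v_l|+\big(b_l/\sqrt{\psi_l}\big)^{2/3}\mu_l^{1/3}.$$

*Step 4: summation.* On a dyadic block $M/2<l\le M$, Cauchy–Schwarz and Lemma B.3 give
$$\sum_l\frac{b_l}{\sqrt{\psi_l}}\lesssim\frac{\sqrt M\,\sigma M/L}{(\sigma M^{3/2}/L)^{1/2}}=\frac{\sigma^{1/2}M^{3/4}}{\sqrt L}.$$
Since $\sigma\lesssim\kappa L^{-3/2}$, the sum over all blocks is $O(\kappa^{1/2}/\sqrt L)$. Also $\sum_l|\Delta v_l|\lesssim\kappa/\sqrt L$. Applying Hölder's inequality to the terms from Step 3, we conclude that
$$\sum_{l\ge4}\Phi(\Delta v_l)\lesssim\frac{\kappa+\kappa^{1/2}+\chi^2+\kappa^{1/3}\chi^{1/3}}{\sqrt L}\lesssim\frac{\kappa^{1/3}}{\sqrt L}.\qquad∎$$

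### B.5 Closing the Induction

Lemma B.3 gives (H1) at time $t+1$. Since $Q^C\kappa^{1/3}\le\chi/K$, Lemma B.5 and subadditivity give (H2).

Let $\bar D_l$ be the secant gate between $z_l^\alpha(t)$ and $z_l^\alpha(t+1)$. Let $\bar g_l$ be the backward pass with these gates and the weights $W_l(t+1)$. These are the auxiliary passes announced in Appendix A. They are queried last, so they do not enter (B.3). By (B.4) and (H2), $\bar g$ is an $\alpha$-pass.

The increments satisfy the exact recursion $u_l=\bar D_l(W_l(t+1)u_{l-1}+j_l)$. Therefore
$$f^\alpha(t+1)-f^\alpha(t)=\sqrt n\sum_l\langle\bar g_l,j_l\rangle=-\frac\eta L\sum_{l,\beta}r^\beta(t)\,\langle\bar g_l,g_l^\beta(t)\rangle\,\langle h_{l-1}^\beta(t),h_{l-1}^\alpha(t)\rangle .$$
Lemma B.2 and (H1) now give
$$r(t+1)=(I-\eta\bar\Theta)r(t)+O(\chi|r(t)|).$$
Together with (B.7), this proves (H3) and completes the induction.

Finally, Lemma B.2 gives $\Theta=\bar\Theta+O(\chi)$. The theorem follows from (H3) and (B.6). ∎

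## C Proof of Theorem 3.3 (Critical Exponent)

Here $O$ has its usual meaning and $\tilde O$ hides powers of $\log n$. Estimates hold with probability tending to one, uniformly in $l$. Vectors without a prime refer to initialization, and $h_l',z_l'$ refer to the weights $W'$. We write $D_l=\operatorname{diag}\varphi'(z_l)$ and $\nu=n^{-1/2}$.

Apply the construction in Lemma A.1 to the three queries $h_{l-1},g_l,h_{l-1}'$. Let $\zeta_l,\gamma_l$ be the first two columns of $\Gamma_l$, and let $\xi_l$ be the first column of $\Xi_l$.

### C.1 The Initial Passes

We have $z_l=|h_{l-1}|\zeta_l$. The ratios $|h_l|^2/|h_{l-1}|^2$ are independent, with mean $1$ and variance $5/n$. Their product is the geometric random walk of [13, Section 2.2]. Since $L/n\to0$, Doob's inequality gives $|h_l|=1+o(1)$.

In particular $f(0)$ is tight. It suffices to work on the event $|\rho|,|f(0)|\le C_1$, for an arbitrary fixed $C_1$.

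With the convention $|g_{L+1}|=1$, the conditioning formula gives $p_l=|g_{l+1}|\xi_l+\beta_lh_l$ for a scalar $\beta_l$. Homogeneity gives $\langle p_l,h_l\rangle=\nu f(0)$, and independence gives $\langle\xi_l,h_l\rangle=\tilde O(\nu)$. Thus, as long as $|g_{l+1}|\le2$,
$$\beta_l=\tilde O(\nu),\qquad|g_l|^2=|g_{l+1}|^2|D_l\xi_l|^2+\tilde O(1/n).$$
The factors $|D_l\xi_l|^2$ are also independent, with mean $1$ and variance $5/n$. Since $n\ge L^{1+a}$, Doob's inequality and downward induction give $|g_l|=1+o(1)$. This proves $\Theta\to1$.

### C.2 An Exact Recursion

For $1\le l\le L+1$, define
$$\Lambda_l=\frac{\langle h_{l-1}',h_{l-1}\rangle}{|h_{l-1}|^2},\qquad\theta_l=\frac{|h_{l-1}'/\Lambda_l-h_{l-1}|}{|h_{l-1}|},\qquad M_l=\sqrt n\,\langle p_{l-1},h_{l-1}'/\Lambda_l-h_{l-1}\rangle .$$
Then $\Lambda_1=1$, $\theta_1=M_1=0$, and
$$f'=\Lambda_{L+1}\big(f(0)+M_{L+1}\big). \tag{C.1}$$

Assume inductively that $\Lambda_l>0$, $|M_l|\le C_1+1$ and $\theta_l\le n^{-1/4}$. We drop the index $l$ where possible. The conditioning formula gives
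$$z_l'=\Lambda_l|h_{l-1}|(\zeta+\Delta),\qquad\Delta=\theta\gamma+sg_l,$$
for a scalar $s$. Pairing with $g_l$ yields
$$\sqrt n\,|h_{l-1}|\langle g_l,\Delta\rangle=M_l+\frac\rho L|g_l|^2|h_{l-1}|^2 .$$
Since $\langle g_l,\gamma\rangle=\tilde O(\nu)$, we obtain $\sqrt n\,s=M_l+o(1)$.

Put $R=\varphi(\zeta+\Delta)-D(\zeta+\Delta)$, which is supported on the switched gates. Put $\varrho=\langle D\zeta,D\Delta+R\rangle/|D\zeta|^2$. Direct substitution gives $\Lambda_{l+1}=(1+\varrho)\Lambda_l$, and
$$(1+\varrho)M_{l+1}=M_l+\frac\rho L|g_l|^2|h_{l-1}|^2+\sqrt n\,|h_{l-1}|\langle p_l,R\rangle-\varrho f(0), \tag{C.2}$$
$$(1+\varrho)^2\theta_{l+1}^2=\frac{|D\Delta+R|^2}{|D\zeta|^2}-\varrho^2. \tag{C.3}$$

### C.3 Expansion of the Increments

Let $\tilde s=s|g_{l+1}|$ and $\omega^2=\theta^2+2\tilde s^2$. Then $\Delta=\theta\gamma+\tilde sD\xi$, up to entries of size $\tilde O(\nu^2\omega)$.

First consider independent standard normal scalars $\zeta,\gamma,\xi$, with $\Delta=\theta\gamma+\tilde s\varphi'(\zeta)\xi$. Given $\zeta$, the standard deviation of $\Delta$ is $\omega$ if $\zeta>0$ and $\theta$ otherwise. Gaussian integration by parts gives
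$$\mathbb E\,\xi R=-2\tilde s\,\mathbb P(\zeta>0>\zeta+\Delta)=-\frac{\tilde s}\pi\arctan\omega .$$
Also,
$$\begin{aligned}\mathbb E(D\Delta+R)^2&=\omega^2-2\,\mathbb E[\Delta^2-\zeta^2;\,0<\zeta<-\Delta]+2\,\mathbb E[(\zeta+\Delta)^2;\,-\Delta<\zeta<0]\\&=\omega^2-\frac{4\omega^3}{3\pi}+\frac{2\theta^3}{3\pi}+O(\omega^5).\end{aligned}$$
For the second line, replace the density of $\zeta$ by its value at zero and use $\mathbb E\gamma_+^3=2/\sqrt{2\pi}$.

In the vector setting, $\sqrt n\,R$ has entries $\tilde O(\omega)$. It vanishes unless $\sqrt n|\zeta_i|=\tilde O(\omega)$, which holds on a fraction $\tilde O(\omega+1/n)$ of the coordinates. Bernstein's inequality gives
$$\langle\xi,R\rangle=-\frac{\tilde s}\pi\arctan\omega+\tilde O(\nu\omega^{3/2}+\nu^2\omega+n^{-4}),$$
$$|D\Delta+R|^2=\omega^2-\frac{4\omega^3}{3\pi}+\frac{2\theta^3}{3\pi}+\tilde O(\nu\omega^2+\omega^5+n^{-4}).$$
The summands are Lipschitz in $(\theta,\tilde s)$, so a union bound over a grid of mesh $n^{-5}$ makes these estimates uniform. They therefore hold at the random values of the parameters. The displayed errors also cover the omitted part of $\Delta$.

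Since $D^2g_l=2g_l$ and $\langle\zeta,g_l\rangle=O(\nu)$, the support bound on $R$ gives
$$\varrho=\theta\,\frac{\langle D^2\zeta,\gamma\rangle}{|D\zeta|^2}+\tilde O(\nu|s|+\omega^3+\omega^2/n)=\tilde O(\nu\omega+\omega^3). \tag{C.4}$$

Substitute these estimates into (C.2) and (C.3). Use $|D\zeta|^2=1+\tilde O(\nu)$ and $\omega^3-\theta^3=o(1/n)$. By Young's inequality, $\tilde O(\nu\theta^2)=o(\theta^3)+o(1/n)$. The result is
$$M_{l+1}-M_l=\frac{\rho+o(1)}L-\frac{\omega_l}\pi\big(M_l+o(1)\big),\qquad\omega_l=\theta_l+O(\nu), \tag{C.5}$$
$$\theta_{l+1}^2-\theta_l^2=\frac{2M_l^2+o(1)}n-\Big(\frac2{3\pi}+o(1)\Big)\theta_l^3. \tag{C.6}$$

Equation (C.5) implies $|M_{l+1}|\le\max(|M_l|,o(1))+(|\rho|+o(1))/L$, so $|M_l|\le|\rho|+o(1)$. Equation (C.6) then implies $\theta_l=O(n^{-1/3})$. As $\varrho=o(1)$, this closes the induction.

Summing (C.6) gives $\sum_l\theta_l^3=O(L/n)$. Hence the remainders in (C.4), and the terms $\varrho_l^2$, sum to $\tilde O(L/n)$. Given the initial passes, the leading terms in (C.4) are martingale differences in $\gamma_1,\gamma_2,\dots$. After stopping when $\theta_l>1$, their total variance is $O(L/n)$.

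Thus $\Lambda_{L+1}\to1$ in probability. By (C.1), it remains to find the limit of $M_{L+1}$.

### C.4 The Three Limits

We first check the stated properties of (3.1). Existence follows from continuity and the bounds $0\le S(t)\le t$ and $0\le Y(t)\le\frac23k^2t^3$. If $k=0$, then $Y=0$ and $S(t)=t$.

If $k>0$, every solution has $S,Y>0$ for $t>0$. This gives $0<\Psi(k)<1$. Near zero, $S(t)\sim t$ and $Y(t)\sim\frac23k^2t^3$. Between any two solutions, the vector field therefore has Lipschitz constant $O(t^{-1/2})$ on $(0,1]$. This is integrable, so Grönwall's inequality gives uniqueness. Compactness then gives continuity of $\Psi$.

*Cases (i) and (ii).* Suppose $\kappa\to\kappa_\infty<\infty$, so that $L\nu\to0$. By (C.5) and (C.6), the linear interpolations of $(M_l,L^2\theta_l^2)$ at times $(l-1)/L$ are uniformly bounded and uniformly Lipschitz. Along a subsequence on which $\rho$ converges, every limit solves
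$$M'=\rho-\frac{\sqrt Y}\pi M,\qquad Y'=2\kappa_\infty^2M^2-\frac2{3\pi}Y^{3/2},\qquad M(0)=Y(0)=0 .$$
By uniqueness, $M(1)=\rho\,\Psi(\kappa_\infty|\rho|)$. This proves both cases.

*Case (iii).* Now $L/n^{1/3}\to\infty$. Interpolate $(M_l,n^{2/3}\theta_l^2)$ at times $(l-L-1)/n^{1/3}$. These paths are again uniformly bounded and uniformly Lipschitz. Every subsequential limit is a bounded solution on $(-\infty,0]$ of
$$M'=-\frac{\sqrt Y}\pi M,\qquad Y'=2M^2-\frac2{3\pi}Y^{3/2}.$$

Suppose $M(0)\ne0$. Then $|M(t)|\ge|M(0)|$ for all $t\le0$, and boundedness of $M$ forces $\int_{-\infty}^0\sqrt Y<\infty$. As $Y$ is bounded, we also have $\int_{-\infty}^0Y^{3/2}<\infty$. The second equation now gives $\int_{-\infty}^0M^2<\infty$, a contradiction. Hence $M_{L+1}\to0$. ∎
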